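# Average Precision from Mini-Batches: Worst-Case Limits of Losses and of Non-Conservative Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Detectors are evaluated by Average Precision (AP) over a whole dataset, but are trained by averaging a loss over mini-batches. We determine how large a batch must be for the two to agree. For images with one positive and $\kappa$ negative boxes, we measure a loss by its *gap*: the most AP it can forfeit when choosing between two models, over all data distributions. With $B=o(\log\kappa)$ images per batch, every bounded loss has gap tending to $1$. Now let $\log\kappa\ll B\le\kappa^\alpha$ with $\alpha<1$, and suppose expected losses are resolved to an inverse-polynomial fraction of their range. The best limiting gap is then exactly $1/2$, while the gap of the batch AP-loss still tends to $1$. This barrier comes from insisting on a loss. An explicit non-conservative rule, which compares two models on a batch without assigning a loss to either, has arbitrarily small gap. At a suitable inverse-polynomial tolerance, any fixed positive gap below $1/2$ takes $\Theta(\log\kappa)$ images with such rules and $\kappa^{1-o(1)}$ images with losses. With exact expectations, losses reach gap $\varepsilon$ at batch size $(\log\kappa)^{\tilde\Theta(1/\varepsilon)}$. The lower bounds are worst-case statements about restricted model classes and methods that keep no state between batches.

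## 1 Introduction

A one-stage detector scores a very large number of background boxes for each object. Much work has looked for a training loss that is insensitive to this imbalance, including focal loss [2], gradient harmonizing [3] and ranking losses [1], [4]. Chen et al. [1] made the most direct proposal, which is to train with the evaluation metric itself. Their AP-loss is one minus the AP of the boxes in a mini-batch, and it is unaffected by easy negatives.

The AP of a batch is not the AP of the dataset, however. Chen et al. point out that scores can shift between images, and they pool eight images to counter this. They also report that subsampling negatives at random lowers their AP from 53.1 to 39.8. These observations raise a question that comes before any choice of optimizer. Can *any* loss computed on small batches order models as dataset AP does, however severe the imbalance?

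A second feature of [1] turns out to bear on this question. Its error-driven update is non-conservative, meaning that it is the gradient of no loss. We show that, for comparisons between models, giving up the loss reduces the necessary batch size exponentially at inverse-polynomial tolerance.

### 1.1 Existing treatments of the mini-batch problem

There are three main approaches.

1. **Larger batches.** Revaud et al. [5] find that AP training improves with batch size. Kar et al. [7] analyze mini-batch methods for several non-decomposable objectives. Neither gives a necessary batch size.
2. **Corrected losses.** Ramzi et al. [6] add a calibration term to reduce the difference between batch AP and dataset AP. Krichene and Rendle [11] show that sampled recommendation metrics can reverse the order of two models, and propose corrections. These works study particular corrections rather than all possible losses.
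3. **State shared across batches.** Examples are learned thresholds [8], running estimates [9] and score memories [10]. Our lower bounds explain what such state contributes.

### 1.2 Contributions of this work

We allow a loss to be any bounded measurable function of the scores and labels in a batch. It may be tuned to the imbalance and need not be convex, continuous or efficiently computable. It need not estimate AP either, as long as it orders models in about the same way. For images with one positive and $\kappa$ negatives, we prove the following worst-case results.

- With $o(\log\kappa)$ images, every loss and every comparison rule can accept a model with AP near $0$ over one with AP near $1$.
- At inverse-polynomial tolerance, the optimal gap of a loss stays at $1/2$ from $B\gg\log\kappa$ up to $B=\kappa^\alpha$, for every $\alpha<1$. The batch AP-loss has gap near $1$ throughout this range.
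- A non-conservative rule achieves any fixed positive gap with $O(\log\kappa)$ images, at inverse-polynomial tolerance.
- For losses, we determine the trade-off between gap, batch size and tolerance, up to a logarithmic factor in the exponents.

## 2 Related Work

**Consistency for AP:** Calauzènes et al. [12] rule out convex calibrated surrogates for per-query AP. Our setting differs. For AP pooled over a dataset, ranking by the class posterior is optimal, so cross-entropy suffices when the model is unrestricted. We ask whether a loss selects a good model from a *given* class, and we assume no convexity. Psomas et al. [13] show that per-query ranking losses cannot see how scores from different queries interleave. Our bounds also apply to losses that pool the whole batch.

**Polynomial methods:** The mean of a batch statistic is a polynomial in the data distribution [14]. Polynomial inequalities are a standard source of lower bounds in complexity theory [15] and of estimators in statistics [18]. Our argument with successive scales is related to Beigel's trade-off between degree and weight [16], and uses truncation as in stable analytic extrapolation [19]. Approximation lower bounds do not suffice here, because a loss may distort AP by an arbitrary monotone transformation. Our non-conservative rule clears the denominators of a rational function, an idea due to Beigel, Reingold and Spielman [17].

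## 3 Method

We first define the gap, then give two constructions and state the results. Proofs are in Appendices A1–A5. Logarithms are natural.

### 3.1 Ranking Task and Batch Rules

#### 3.1.1 Dataset AP

An image has one positive box and $\kappa\ge2$ negative boxes. A model assigns each box a score in $(0,1)$, and so induces a distribution $\mu$ on scored images. Scores within an image may be dependent. We assume that $\mu$ has compact support and that the positive score has no atoms.

At threshold $t$, let $r(t)$ be the probability that the positive scores at least $t$. Let $Z(t)$ be the expected number of negatives that do so. Choose the non-increasing quantile function $t(\cdot)$ of the positive score, so that $r(t(u))=u$, and put $z(u)=Z(t(u))$. The curve $z$ gives false positives per image as a function of recall. It is non-decreasing with values in $[0,\kappa]$, and

$$
\mathrm{AP}(\mu)=A(z):=\int_0^1\pi(r,z(r))\,dr,\qquad \pi(r,z):=\frac{r}{r+z}. \tag{1}
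$$

#### 3.1.2 Losses and non-conservative rules

A batch consists of $B$ independent images. A **loss** is a measurable function $\ell$ of the scored batch, normalized to take values in $[0,1]$. Its mean is $L(\mu)$.

More generally, score the same batch with two models. A **rule** is a measurable function $d$ of both scorings, with values in $[-1,1]$, that changes sign when the models are exchanged. Let $\lambda$ be the joint law of the two scorings of one image, with marginals $\mu$ and $\nu$. Write $D(\lambda)$ for the mean of $d$. A positive value favors $\nu$.

Every loss gives a rule with $D=L(\mu)-L(\nu)$. We call such rules *conservative*, in analogy with gradient fields. For a **tolerance** $\tau\ge0$, define

$$
\mathrm{gap}_\tau=\sup\{\mathrm{AP}(\mu)-\mathrm{AP}(\nu):D(\lambda)\ge-\tau\}. \tag{2}
$$

For a loss, this is the largest AP shortfall of a $\tau$-approximate minimizer of $L$, over all data distributions and model classes. Two linear scorers on two-dimensional features realize any $\lambda$.

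Averaging $O(\tau^{-2})$ batches estimates a mean to within $\tau$. Thus $\tau=\kappa^{-C}$ is the accuracy guaranteed by polynomially many batches.

### 3.2 Two Constructions

#### 3.2.1 The half-recall loss

This loss keeps only the better half of the positives and replaces the reciprocal rank by a truncated geometric series.

Fix an integer $K\ge3$. Put $m=K(K+1)$ and $n=\lceil\frac12K^2\log(K\kappa^m)\rceil$. Use images $0,\dots,m+n$, and let $s$ be the positive score in image $0$. Let $T_i$ and $F_i$ count the positives and negatives of image $i$ that score at least $s$. Define

$$
\hat a=\mathbf 1\Big[\sum_{i=m+1}^{m+n}T_i\le\frac n2\Big]\,
\frac{T_m}{K+1}\sum_{j=0}^{m-1}\prod_{i=1}^{j}\Big(1-\frac{T_i+F_i}{K+1}\Big),
\qquad
\ell=\frac12-\frac{\hat a}{2m\kappa^m}. \tag{3}
$$

Since $|\hat a|\le m\kappa^m$, the loss lies in $[0,1]$.

#### 3.2.2 The cross-multiplied rule

The false-positive curve can be read approximately from batch means.

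**Lemma 1.** *Let $0<\delta\le1/2$ and $R\ge1/\delta$. There are statistics $x_\rho\in[0,R]$, for $\rho\in[0,1]$, each using $O_\delta(\log R)+\lceil\kappa/(\delta R)\rceil$ images, with the following property. For every $\mu$, the curve $\hat z(\rho)=\mathbb E x_\rho$ is non-decreasing and $|A(\hat z)-\mathrm{AP}(\mu)|\le2\delta$.*

Take $R=\kappa/\delta$, an integer $M$ with $(2+\log M)/M\le\delta$, and $\rho_i=i/M$. Write

$$
\frac1M\sum_{i=1}^M\frac{\rho_i}{\rho_i+\hat z(\rho_i)}=\frac{P(\mu)}{Q(\mu)},
\qquad Q(\mu)=\prod_{i=1}^M\big(\rho_i+\hat z(\rho_i)\big). \tag{4}
$$

Both $P$ and $Q$ are polynomials in the values $\hat z(\rho_i)$, with non-negative coefficients. Estimate $P(\nu)Q(\mu)$ without bias by evaluating the factors of each monomial on disjoint groups of images. This uses $2M$ groups and gives a value in $[0,(1+R)^{2M}]$. Subtract the same estimate with the models exchanged, and normalize. The resulting rule has mean

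$$
D(\lambda)=\frac{P(\nu)Q(\mu)-P(\mu)Q(\nu)}{(1+R)^{2M}}. \tag{5}
$$

Its preferences follow the ratio $P/Q$, so they never form a cycle.

### 3.3 Analyses

#### 3.3.1 Small batches

**Theorem 1.** *Let $0<\eta\le1/4$. If $\kappa\ge B^2(4/\eta)^{B+1}$, then every rule, and hence every loss, has $\mathrm{gap}_0\ge1-2\eta$.*

The proof is in Appendix A1. No fixed batch size retains a non-trivial guarantee as the imbalance grows, even with exact expectations.

#### 3.3.2 The barrier at one half

**Theorem 2.** *Fix $0<\eta\le1/4$.*

*(1) Let $\alpha<1$ and $C>0$. For all sufficiently large $\kappa$, every loss with $B\le\kappa^\alpha$ has $\mathrm{gap}_\tau\ge1/2-\eta$ whenever $\tau\ge\kappa^{-C}$.*

*(2) There is $C_\eta$ such that, if $B\ge C_\eta\log\kappa$ and $\tau\le\kappa^{-C_\eta}$, a half-recall loss has $\mathrm{gap}_\tau\le1/2+\eta$.*

*(3) Under the conditions of (2), a cross-multiplied rule has $\mathrm{gap}_\tau\le\eta$.*

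Part (1) is proved in Appendix A2, and the other parts in Appendix A3.

The barrier has a simple origin. Consider false positives that appear once recall reaches $1/2$. They cost at most half of the AP, however numerous they are. A loss that ignores them cannot tell AP $1$ from AP $1/2$. A loss that notices a few of them behaves like a low-degree polynomial and keeps growing with their number. It then treats some model with AP $1/2$ as worse than a model with AP near $0$.

The batch AP-loss of [1], taken without smoothing, does not reach even this barrier until $B$ is of order $\kappa$.

**Proposition 1.** *For $B\ge2$, the loss $1-\mathrm{AP}(\text{batch})$ satisfies*

$$
1-3\sqrt{B/\kappa}\ \le\ \mathrm{gap}_\tau\ \le\ 12\sqrt{\kappa/(B-1)}+\tau .
$$

The proof is in Appendix A4. For example, the gap exceeds $0.9$ when $B=8$ and $\kappa=10^4$. Theorems 1 and 2 and Proposition 1 together give the separation.

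**Corollary 1.** *Fix $0<\varepsilon<1/2$, and let $\tau=\kappa^{-C}$ for a sufficiently large constant $C$. As $\kappa\to\infty$, the least batch size that permits $\mathrm{gap}_\tau\le\varepsilon$ is $\Theta(\log\kappa)$ for rules and $\kappa^{1-o(1)}$ for losses.*

#### 3.3.3 Smaller tolerances

A loss can cross the barrier if its mean is evaluated with super-polynomial accuracy. It then meets further barriers.

**Theorem 3.**

*(1) For every integer $k\ge1$ and $\varepsilon<1/(k+1)$ there are $c,\kappa_0>0$ such that every loss with $\mathrm{gap}_\tau\le\varepsilon$ satisfies*

$$
B\ge c(\log\kappa)^k\ \text{ if }\kappa\ge\kappa_0,
\qquad
\tau\le e^{-c(\log(\kappa/B))^{k+1}}\ \text{ if }\kappa/B\ge\kappa_0 .
$$

*(2) For every integer $N\ge2$ there is $C$ such that, whenever $N\le R\le\kappa$, some loss satisfies*

$$
B\le C\frac{\kappa}{R}(\log R)^N,
\qquad
\mathrm{gap}_\tau\le\frac{13+2\log N}{N}\ \text{ at }\ \tau=e^{-C(\log R)^N}.
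$$

The two parts are proved in Appendices A2 and A5. Taking $R=\kappa$ shows that, at $\tau=0$, the least batch size for a small fixed gap $\varepsilon$ lies between $(\log\kappa)^{\Omega(1/\varepsilon)}$ and $(\log\kappa)^{O(\log(1/\varepsilon)/\varepsilon)}$.

#### 3.3.4 Learned state

The lower bounds need the loss to depend only on the batch. A variant of the quadratic transform from fractional programming [20] shows that one learned function of the score removes them.

**Observation 1.** *Let $H>0$, and let $h$ range over measurable functions from $(0,1)$ to $[0,H]$. In the notation of Section 3.2.1,*

$$
0\le\inf_h\mathbb E\big[1-2h(s)T_1+h(s)^2T_1(T_2+F_2)\big]-\big(1-\mathrm{AP}(\mu)\big)\le1/H .
$$

Indeed, given $s$, the mean of the bracket is $1-\pi+\pi\cdot(1-h(s)(r+Z))^2$, where $\pi=r/(r+Z)$. Take $h=\min\{H,1/(r+Z)\}$. The last term then vanishes when $r\ge1/H$ and is at most $1$ otherwise. So three images suffice if $h$ is minimized jointly with the model.

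## 4 Comparison of Losses and Rules

This paper reports no experiments. Table 1 collects the limiting gaps.

**Table 1.** Gap as $\kappa\to\infty$ at tolerance $\tau=\kappa^{-C}$, followed by $C\to\infty$. Here $\alpha<1$ is fixed.

| | $B=o(\log\kappa)$ | $\log\kappa\ll B\le\kappa^\alpha$ | $B\gg\kappa$ |
|---|:---:|:---:|:---:|
| Batch AP-loss | 1 | 1 | 0 |
| Best loss | 1 | **1/2** | 0 |
| Best rule | 1 | **0** | 0 |

**Negative sampling:** Suppose a batch contains $B$ positives and $B$ independently sampled negatives, each standing for $\kappa$ negatives. This is the special case in which all negatives of an image share one score, independent of the positive. Our upper bounds cover that case, and our lower-bound proofs can be carried out within it. The table therefore also applies to subsampled negatives, with no assumption that errors cluster in images.

**Interpolated AP:** The AP estimates in Appendices A1 and A2 remain valid when precision is replaced by its supremum over higher recalls. Theorems 1, 2(1) and 3(1) therefore hold for interpolated AP too.

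**Limitations:** The results concern which model a criterion prefers. They do not analyze a training algorithm, and our non-conservative rule is not the update of [1]. The constructions have large constants and variances, and we do not propose them as practical objectives. The upper bounds are proved for one positive per image.

## 5 Conclusion

Using AP as a mini-batch loss does not remove class imbalance in the worst case, since the imbalance returns as a requirement on batch size. At inverse-polynomial tolerance, no redesign of the loss brings the limiting gap below one half unless the batch is nearly as large as the imbalance ratio. A non-conservative rule does so with a logarithmic batch, which is optimal. It remains open to remove the logarithmic factor between the exponents in Theorem 3, and to turn the cross-multiplied rule into a low-variance update.

## A1. Lower Bound for All Rules

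We use three classical inequalities [21] for a real polynomial $q$ of degree at most $n$.

- **Chebyshev.** If $|q|\le1$ on $[0,x]$, then $|q(y)|\le(4y/x)^n$ for $y\ge x$.
- **Markov.** If $|q|\le1$ on $[0,1]$, then $|q'|\le2n^2$ on $[0,1]$.
- **Bernstein.** If $|q|\le1$ on $[-1,1]$, then $|q(\zeta)|\le\max_\pm|\zeta\pm\sqrt{\zeta^2-1}|^n$ for complex $\zeta$.

**Proof of Theorem 1.** Along a mixture of two joint laws, $D$ is a polynomial of degree at most $B$ in the mixing weight. Put $W=\sup_\lambda|D(\lambda)|$, and choose $\lambda$ with $|D(\lambda)|\ge W/2$.

Define $\lambda_u$ by drawing an image from $\lambda$ and keeping it with probability $u$. Otherwise, replace both scores of its positive by a fresh draw from an atomless law on a compact interval above the support of $\lambda$. The replaced positives have precision $1$, so both models have AP at least $1-\eta$ when $u\le\eta$.

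Since $\lambda_1=\lambda$, Chebyshev's inequality gives some $u\le\eta$ with $|D(\lambda_u)|\ge(\eta/4)^BW/2$. Exchange the models if necessary so that this mean is non-negative, and call the resulting law $\lambda'$.

Now, with probability $p$, set all negative scores of the second model to a value above the support of $\lambda'$. By Markov's inequality, this changes $D$ by at most $2B^2Wp$. For $p=1/(\eta\kappa)$ the new mean is at least

$$
W\Big(\frac12\Big(\frac\eta4\Big)^B-\frac{2B^2}{\eta\kappa}\Big)\ge0 .
$$

The first model is unchanged. The second has $z\ge1/\eta$ everywhere, so its AP is at most $\eta$. ∎

## A2. Lower Bounds for Losses

### A2.1. A family of models

Fix $k\ge1$ and put $a_i=i/(k+1)$. Choose a law for the positive score and levels $v_0>\dots>v_{k+1}$ with $r(v_i)=a_i$. The positive scores may be kept a fixed distance from all these levels, so the construction does not rely on small margins.

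Let $y=(y_0,\dots,y_k)\ge0$ with $\|y\|_1\le\kappa$. In the model $\mu_y$, all negatives of an image share one score, independent of the positive. That score is $v_i$ with probability $y_i/\kappa$, and $v_{k+1}$ otherwise. Then, for almost every $r$,

$$
z(r)=\sum_{i:\,a_i<r}y_i .
$$

Write $A_y$ for the resulting AP. It does not depend on $\kappa$.

### A2.2. Polynomials that respect the order of AP

**Lemma 2.** *Fix $k\ge1$ and $0<2\eta<1/(k+1)$. There are $c,R_0>0$ such that the following holds for $R\ge R_0$. Let $G$ be a polynomial of degree at most $J$. Suppose that, on $\{y\ge0:\|y\|_1\le2R\}$,*

$$
A_y-A_{y'}\ge\frac1{k+1}-2\eta\quad\Longrightarrow\quad G(y')>G(y). \tag{6}
$$

*Then $J\ge c(\log R)^k$.*

**Proof.** We may assume $J\le(\log R)^k$. Put $K=1/\eta$. Choose $x\in(0,1]$ so small that $\int_0^1\pi(r,(k+1)x)\,dr\ge1-\eta$. Then $A_y\ge1-\eta$ on the box $\Omega=[0,x]^{k+1}$.

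*Step 1: ordered scales.* By (6), $G$ is not constant, so it is not constant on $\Omega$. Apply an increasing affine map so that its minimum on $\Omega$ is $0$ and its maximum is $1$. Let $y^*$ be a minimizer. Let $q_i(t)$ be the value of $G$ when coordinate $i$ of $y^*$ is replaced by $t$. Thus $0\le q_i\le1$ on $[0,x]$, and $q_i(y_i^*)=0$.

For $t\in[K,R]$, the corresponding model has AP in $[a_i-\eta,a_i+\eta]$. This is because $z\le(k+1)x$ below recall $a_i$, while $z\ge K$ above it. Put $M_i=\max_{[K,R]}q_i$ and $M_{k+1}=1$. By (6),

$$
q_i(t)>M_{i+1}\ge1\qquad(t\in[K,R],\ 0\le i\le k). \tag{7}
$$

In particular, $|q_i|\le M_i$ on $[K,R]$.

*Step 2: truncation.* The increasing affine map from $[K,R]$ to $[-1,1]$ sends the complex disk $|t|\le\sqrt R$ to within $O(R^{-1/2})$ of $-1$. For large $R$, Bernstein's inequality therefore gives

$$
|q_i(t)|\le M_i\big(1+O(R^{-1/4})\big)^J\le2M_i\qquad(|t|\le\sqrt R).
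$$

Put $\Lambda=\log(\sqrt R/K)$, and let $q_i^{[n]}$ be the Taylor polynomial of $q_i$ at $0$ of degree $n$. Cauchy's estimates give

$$
|q_i-q_i^{[n]}|\le4M_ie^{-(n+1)\Lambda}\quad\text{on }[0,K]. \tag{8}
$$

*Step 3: growth of the scales.* Write $u_i=\log M_i$. Apply (8) with $i=k$ and $n=0$. Since $q_k(y_k^*)=0$ and $q_k(K)>1$, we obtain

$$
u_k\ge\Lambda-\log8 .
$$

For $1\le i<k$, take $n=\lfloor u_i/\Lambda\rfloor$. The error in (8) is then at most $4$, so $|q_i^{[n]}|\le5$ on $[0,x]$. Put $\Theta=4K/x$. Chebyshev's inequality and (7) give $M_{i+1}<q_i(K)\le5\Theta^n+4\le9\Theta^n$. Hence

$$
u_i\ge\frac{\Lambda}{\log\Theta}\,(u_{i+1}-\log9).
$$

By induction, $u_1\ge c'\Lambda^k$ for large $R$, with $c'>0$ depending only on $k$ and $\eta$. Finally, (7) and Chebyshev's inequality give $M_1<q_0(K)\le\Theta^J$. Therefore $J\ge c'\Lambda^k/\log\Theta$. ∎

### A2.3. Proof of Theorems 3(1) and 2(1)

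Let $\mathrm{gap}_\tau\le\varepsilon$, and choose $\eta>0$ with $\varepsilon<1/(k+1)-2\eta$. The premise of (6) then implies

$$
L(\mu_{y'})>L(\mu_y)+\tau. \tag{9}
$$

The function $L(\mu_y)$ is a polynomial of degree at most $B$. Lemma 2 with $R=\kappa/2$ gives the bound on $B$.

For the bound on $\tau$, we may assume $0<\tau<1$. Write $\mu_y=\mu_0+\sigma_y$. The signed measure $\sigma_y$ is linear in $y$, and its total variation norm is at most $2\|y\|_1/\kappa$. Expanding $\mu_y^{\otimes B}$ shows that the degree-$j$ part of $L(\mu_y)$ is at most

$$
\binom Bj\Big(\frac{2\|y\|_1}{\kappa}\Big)^j\le\Big(\frac{2B\|y\|_1}{\kappa}\Big)^j
$$

in absolute value. Take

$$
R=\frac18\sqrt{\kappa/B},\qquad J=\Big\lceil\frac{2\log(2/\tau)}{\log(\kappa/B)}\Big\rceil .
$$

For $\|y\|_1\le2R$, the terms of degree above $J$ total at most $(B/\kappa)^{(J+1)/2}\le\tau/2$. By (9), the truncation at degree $J$ satisfies (6). Lemma 2 gives $J=\Omega((\log(\kappa/B))^k)$, and so $\log(1/\tau)=\Omega((\log(\kappa/B))^{k+1})$. This proves Theorem 3(1).

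Now take $k=1$ and $B\le\kappa^\alpha$. A gap bounded away from $1/2$ from below forces $\tau\le e^{-\Omega((\log\kappa)^2)}$, which is eventually less than $\kappa^{-C}$. This proves Theorem 2(1). ∎

## A3. Upper Bounds with Logarithmic Batches

### A3.1. Proof of Theorem 2(2)

Condition on the recall $r$ of the score $s$ in (3). Put $u=(r+z(r))/(K+1)$ and $\chi(r)=\Pr[\mathrm{Bin}(n,r)\le n/2]$. By independence of the images,

$$
\hat A(\mu):=\mathbb E\hat a=\int_0^1\chi(r)\,\pi(r,z(r))\,\big(1-(1-u)^m\big)\,dr .
$$

Since $m$ is even, $\hat A(\mu)\le\mathrm{AP}(\mu)$ for every $\mu$.

Suppose that $z(1/2+1/K)\le K$. For $r\le1/2+1/K$ we have $r/(K+1)\le u\le1$, so $(1-u)^m\le e^{-Kr}$. For larger $r$, Hoeffding's inequality gives

$$
\chi(r)(1-u)^m\le e^{-2n/K^2}\kappa^m\le1/K .
$$

Also, $\int_0^1\chi\ge1/2$ by symmetry. Together these give $\hat A(\mu)\ge\mathrm{AP}(\mu)-1/2-2/K$.

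Let $\tau\le1/(2Km\kappa^m)$ and $L(\nu)\le L(\mu)+\tau$. Then

$$
\mathrm{AP}(\nu)\ge\hat A(\nu)\ge\hat A(\mu)-1/K\ge\mathrm{AP}(\mu)-1/2-3/K .
$$

If instead $z(1/2+1/K)>K$, then $\mathrm{AP}(\mu)\le1/2+2/K$, and the same bound on $\mathrm{AP}(\mu)-\mathrm{AP}(\nu)$ is immediate. Take $K\ge3/\eta$. The loss uses $m+n+1=O_\eta(\log\kappa)$ images and ignores any others. ∎

### A3.2. Proof of Lemma 1

Put $b=\lceil\kappa/(\delta R)\rceil$ and $\gamma=(\delta/5)^2$. Choose $n=O_\delta(\log R)$ with $Re^{-2n\gamma^2}\le\gamma$. Set $x_0=0$. For $\rho>0$, take the $\lceil n\rho\rceil$-th highest positive score in $n$ images as a threshold. Let $x_\rho$ be the average false-positive count at this threshold in $b$ further images, capped at $R$.

*The cap.* At a fixed recall $r$, the uncapped average $Y$ has mean $z=z(r)$ and satisfies $\mathbb EY^2\le z^2+\kappa z/b$. The curve $\tilde z(r)=\mathbb E\min(R,Y)$ is non-decreasing and at most $z(r)$. If $z>0$, Cauchy–Schwarz gives

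$$
\tilde z\ge\mathbb E\frac{RY}{R+Y}\ge\frac{Rz^2}{Rz+\mathbb EY^2},
\qquad\text{so}\qquad
\frac1{\tilde z}\le\frac{1+\delta}{z}+\delta .
$$

Thus replacing $z$ by $\tilde z$ increases $w=r/z$ by at most $\delta(1+w)$. It therefore increases $\pi=w/(1+w)$ by at most $\delta$. If $z=0$, nothing changes. Hence $|A(\tilde z)-A(z)|\le\delta$.

*The threshold.* We have $\hat z(\rho)=\mathbb E\tilde z(U_{(\lceil n\rho\rceil)})$, where $U_{(j)}$ is the $j$-th smallest of $n$ independent uniform variables. So $\hat z$ is non-decreasing. For $\gamma<\rho<1-\gamma$, Hoeffding's inequality gives

$$
\tilde z(\rho-\gamma)-\gamma\le\hat z(\rho)\le\tilde z(\rho+\gamma)+\gamma .
$$

Both partial derivatives of $\pi$ are at most $1/r$ in absolute value. For $\sqrt\gamma+\gamma\le\rho<1-\gamma$, it follows that

$$
\pi(\rho+\gamma,\tilde z(\rho+\gamma))-2\sqrt\gamma\le\pi(\rho,\hat z(\rho))\le\pi(\rho-\gamma,\tilde z(\rho-\gamma))+2\sqrt\gamma .
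$$

Integrating gives $|A(\hat z)-A(\tilde z)|\le3\sqrt\gamma+2\gamma\le\delta$. ∎

### A3.3. Proof of Theorem 2(3)

Put $\pi_i=\pi(\rho_i,\hat z(\rho_i))$ and $\rho_0=0$. By monotonicity of $\hat z$, the integrand of $A(\hat z)$ is at least $\pi_i-1/i$ on $[\rho_{i-1},\rho_i]$. It is at most $\pi_i+1/i$ on $[\rho_i,\rho_{i+1}]$. Hence $|A(\hat z)-P/Q|\le(2+\log M)/M\le\delta$, and Lemma 1 gives $|\mathrm{AP}-P/Q|\le3\delta$.

We always have $Q\ge M^{-M}$. If $\tau\le\delta(M(1+R))^{-2M}$ and $D(\lambda)\ge-\tau$, then (5) gives

$$
\frac{P(\mu)}{Q(\mu)}-\frac{P(\nu)}{Q(\nu)}\le\delta .
$$

So the gap is at most $7\delta$. Take $\delta=\eta/7$. Since $R=\kappa/\delta$, the rule uses $O_\eta(\log\kappa)$ images, and the permitted tolerance is $\kappa^{-O_\eta(1)}$. ∎

## A4. The Batch AP-Loss

**Lower bound.** Put $p=\sqrt{B/\kappa}$, and assume $p<1/3$, since otherwise there is nothing to prove.

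Let $\nu$ rank perfectly, except that with probability $1/(p\kappa)$ an image has all its negatives at the top. Then $z\equiv1/p$, so $\mathrm{AP}(\nu)\le p$. A union bound gives $L(\nu)\le B/(p\kappa)=p$.

Let $\mu$ give all negatives one fixed score, and place the positive below it with probability $2p$ and above it otherwise. Then $\mathrm{AP}(\mu)\ge1-2p$. A low positive has batch precision at most $1/(1+\kappa)\le1/2$, so $L(\mu)\ge p\ge L(\nu)$. The gap is therefore at least $1-3p$.

**Upper bound.** Fix a positive at recall $r$. Let $T$ and $F$ count the positives and negatives scoring at least as high in the other $b=B-1$ images. Let $F_0\le\kappa$ count such negatives in its own image. Its batch precision is $(1+T)/(1+T+F+F_0)$.

For non-negative numbers with non-zero denominators,

$$
\Big|\frac a{a+c}-\frac{a'}{a'+c'}\Big|\le\frac{\max(|a-a'|,|c-c'|)}{a'+c'} .
$$

Apply this with $a'=br$ and $c'=bz(r)$, and put $S=a'+c'$. The variances of $T$ and $F$ are at most $S$ and $\kappa S$. The expected error in precision is therefore at most

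$$
\min\Big\{1,\frac{\kappa+\sqrt S+\sqrt{\kappa S}}{S}\Big\}\le3\sqrt{\frac\kappa S}\le3\sqrt{\frac{\kappa}{br}} .
$$

Integrating over $r$ gives $|L-(1-\mathrm{AP})|\le6\sqrt{\kappa/b}$ for every model. This proves Proposition 1. ∎

## A5. A Loss with Small Gap

We prove Theorem 3(2). Put $\delta=1/N$. In the first two subsections, $z:[0,1]\to[0,R]$ is an arbitrary non-decreasing curve. Implied constants depend only on $N$.

### A5.1. A walk that measures AP

Let $\mathcal C=\{0,\delta^2,2\delta^2,\dots,2N\}$. A walk starts at $\rho_0=0$. At step $j$ it takes one of the following options.

- **Option $*$** stops the walk. It is *permitted* if $z(\rho_j)\ge N$.
- **Option $c\in\mathcal C$** stops the walk if $\int_{\rho_j}^1\pi(r,c)\,dr\le\delta$. Otherwise the walk moves to the point $\rho_{j+1}<1$ with $\int_{\rho_j}^{\rho_{j+1}}\pi(r,c)\,dr=\delta$. This option is *permitted* if $|z(\rho_j)-c|\le\delta^2$.

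Every move has length at least $\delta$, so every walk stops at a step $n\le N-1$. The tree of all walks is finite and does not depend on $z$.

**Lemma 3.** *If a walk uses only permitted options and stops at step $n$, then*

$$
\big(n-4-\log(4N^2)\big)\delta\le A(z)\le(n+3)\delta .
$$

**Proof.** Changing the second argument of $\pi$ by at most $\delta^2$ changes its value by at most $\min(1,\delta^2/r)\le\delta/\sqrt r$. The integral of this error over $[0,1]$ is $2\delta$.

By monotonicity, and up to this error, each of the $n$ moves contributes at most $\delta$ to $A(z)$. So does the interval after the stop. This proves the upper bound.

For the lower bound, assume $n\ge3$ and write $z_j=z(\rho_j)$. For $1\le j\le n-2$ and $r\in[\rho_j,\rho_{j+1}]$ we have $r\ge\delta$. Hence

$$
\pi(r,z(r))\ge t_j\,\pi(r,z_j),\qquad t_j=\frac{\delta+z_j}{\delta+z_{j+1}}\le1 .
$$

Summing over these moves and using $t\ge1+\log t$ gives

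$$
A(z)\ge\delta\sum_{j=1}^{n-2}t_j-2\delta\ge(n-4)\delta-\delta\log\frac{\delta+z_{n-1}}{\delta+z_1} .
$$

The walk continued at step $n-1$, so $z_{n-1}\le2N+\delta^2$. The last ratio is therefore at most $4N^2$. ∎

### A5.2. A polynomial that follows the walk

For an integer $m\ge1$, let $I_c$ be the set of $l\in\{0,\dots,m\}$ for which $c$ is the grid point nearest to $2Nl/m$, with ties broken downward. Define

$$
\beta_{m,c}(x)=\sum_{l\in I_c}\binom ml\Big(\frac x{2N}\Big)^l\Big(1-\frac x{2N}\Big)^{m-l},
\qquad
\beta_{m,*}(x)=\Big(\frac x{2N}\Big)^m .
$$

These polynomials have three properties.

(a) On $[0,2N]$ they lie in $[0,1]$, and $\sum_{c\in\mathcal C}\beta_{m,c}=1$. For $x\ge2N$ we have $\beta_{m,*}(x)\ge1$.

(b) If $x\in[0,2N]$ and option $o$ is not permitted at the value $x$, then $\beta_{m,o}(x)\le e^{-m/(8N^6)}$. For $o\in\mathcal C$ this is Hoeffding's inequality. For $o=*$ the value is at most $2^{-m}$.

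(c) On $[0,R]$ they are at most $R^m$ in absolute value.

Let $\Gamma=|\mathcal C|+1$ and $W_N=1$. For $j=N-1,\dots,0$, set

$$
V_j=2\Gamma^{3N}W_{j+1},\qquad m_j=\lceil8N^6\log V_j\rceil,\qquad W_j=\Gamma V_jR^{2m_j}.
$$

At each state $(j,\rho)$ of the tree, define

$$
\Phi_{j,\rho}(z)=\sum_{o\in\mathcal C\cup\{*\}}\beta_{m_j,o}(z(\rho))^2\cdot
\begin{cases}
V_j&\text{if }o\text{ stops the walk},\\
\Phi_{j+1,\rho'}(z)&\text{if }o\text{ moves to }\rho'.
\end{cases}
$$

Then $\Phi=\Phi_{0,0}$ is a polynomial in finitely many values of $z$. Backward induction using (c) gives $0\le\Phi_{j,\rho}\le W_j$.

*Upper estimate.* Let $n^-(z)$ be the earliest step at which a permitted walk stops. Consider a state reached by permitted options at a step $j<n^-$. There $z(\rho)<N$, and every permitted option moves on with weight at most $1$. By (b), every other option contributes at most $1$. Backward induction from step $n^-$ gives

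$$
\Phi(z)\le\Gamma^NW_{n^-(z)} . \tag{10}
$$

*Lower estimate.* By (a) and (b), every state has a permitted option with $\beta\ge1/\Gamma$. Follow such options until the walk stops, at a step $n^+(z)$. All terms are non-negative, so

$$
\Phi(z)\ge\Gamma^{-2N}V_{n^+(z)}=2\Gamma^NW_{n^+(z)+1} . \tag{11}
$$

The numbers $W_j$ decrease with $j$ and are at least $1$. If $n^+(z')<n^-(z)$, then (10) and (11) give $\Phi(z')\ge\Phi(z)+1$. Lemma 3 therefore yields

$$
\Phi(z')<\Phi(z)+1\quad\Longrightarrow\quad A(z)-A(z')\le\frac{7+\log(4N^2)}{N}. \tag{12}
$$

### A5.3. From the polynomial to a loss

We have $m_{N-1}=O(1)$ and $m_j=O(m_{j+1}\log R)$. So the degree of $\Phi$ is $O((\log R)^{N-1})$. The logarithm of the sum of its absolute coefficients obeys the same bound.

Apply $\Phi$ to the curve $\hat z$ of Lemma 1. Estimate each monomial by multiplying statistics $x_\rho$ from disjoint groups of images. This gives an unbiased estimate of $\Phi(\hat z)$ whose absolute value is at most $e^{O((\log R)^N)}$. The number of images used is

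$$
O\big((\log R)^{N-1}(\log R+\kappa/R)\big)=O\big((\kappa/R)(\log R)^N\big).
$$

Rescale the estimate to $[0,1]$ by an increasing affine map, and use it as the loss. For sufficiently large $C$, a tolerance of $e^{-C(\log R)^N}$ corresponds to less than $1$ in the units of $\Phi$. By (12) and Lemma 1,

$$
\mathrm{gap}_\tau\le\frac{11+\log(4N^2)}N\le\frac{13+2\log N}{N}.
$$

This proves Theorem 3(2). ∎
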